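\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,amscd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Exact quantum channel reversal at the optimal rate\\ for full rank qudit ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $m$ copies of an unknown full rank qudit state $\rho$ from copies of $C(\rho)$, where $C$ is a known injective channel. For invertible channels and non-degenerate states, Bowles, Gu\c{t}\u{a} and Adesso found the best rate $\Gamma^\star(\rho)$ at which this can be done with vanishing error on shrinking neighbourhoods. We show that the error can be made exactly zero, at no loss in rate, if the number of input copies is allowed to be random. For an invertible channel and a compact set of full rank states which is the closure of its interior, the minimax expected number of inputs per output converges to the maximum of $1/\Gamma^\star$ over the set. For a general injective channel the corresponding statement holds in the limit of small sets. Degenerate spectra are allowed. As a consequence, with a fixed number of inputs and at any rate below the optimum, the error is exponentially small on fixed sets of states, and a quantum memory of constant size suffices. As an example we find the cost of exact phase flip reversal in closed form.
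\end{abstract}

\tableofcontents

\section{Introduction}

Noise acting on a quantum system is described by a channel $C$, and in general no second channel undoes it. Perfect recovery of a single system is possible on a family of states only when $C$ is sufficient for that family \cite{JP}. An ensemble offers more freedom, since one may give up some of its members in order to restore the others.

Bowles, Gu\c{t}\u{a} and Adesso \cite{BGA} asked for the largest rate $m/n$ at which channels $R_n$ can achieve
\begin{equation}\label{approx}
R_n\big(C(\rho)^{\otimes n}\big)\approx\rho^{\otimes m}
\end{equation}
for unknown $\rho$. They assumed that $C$ is invertible as a linear map, and that the state lies within $n^{-1/2+\epsilon}$ of a given full rank state with distinct eigenvalues. Using local asymptotic normality (LAN) \cite{KG}, they showed that the optimal rate for vanishing trace norm error is $\Gamma^\star=(k^\star)^2$, where $k^\star$ solves a Gaussian reversal problem.

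Related conversion problems have been solved for qubit purification and dilution \cite{BGA1,KM} and for mixed state cloning \cite{FW}. Yamaguchi and Tajima \cite{YT} recently determined the conversion rate between orbits of compact Lie groups, for arbitrary rank and degeneracy, with an error $O(n^{-1/2+\epsilon})$ below the optimal rate. All these transformations are approximate, and they process the ensemble collectively.

Here we ask for \emph{equality} in \eqref{approx}. For an invertible non-unitary channel and an open set of states, no fixed number of inputs achieves this. We therefore let the machine request noisy copies until it decides to stop, and we count the expected number of requests. This is the setting of the classical Bernoulli factory \cite{KO,NP}, in which coins of unknown bias $p$ are turned into exact coins of bias $f(p)$. Quantum factories for pure input states were studied in \cite{DJR,JZS}, and exact implementations of positive maps from finitely many copies in \cite{DQSM}. These works do not determine optimal rates for non-commuting mixed states.

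Trace norm approximation, which is what LAN provides, is not enough for our purpose. An error can be repaired later only if the missing part of the target is a positive operator. We therefore construct a completely positive map $A_n$ whose output lies \emph{below} the target in the operator order, for all admissible $\rho$ at once. The deficit $E_n$ is then supplied by a measure-and-prepare routine. Writing $\sigma=C(\rho)$, the scheme is
\begin{equation}\label{scheme}
\begin{CD}
n\text{ copies of }\sigma @>\text{collective map}>\text{weight }1+o(1)> A_n(\sigma^{\otimes n})\\
O(n^{5/2})\text{ copies of }\sigma @>\text{measure and prepare}>\text{weight }O(n^{-2})> E_n(\sigma)
\end{CD}
\qquad\quad A_n(\sigma^{\otimes n})+E_n(\sigma)=\rho^{\otimes m}.
\end{equation}
The second line is expensive, but it is used so rarely that it does not affect the rate. For an injective channel and a compact set of full rank states, we prove the following.
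\begin{itemize}
\item Both lines of \eqref{scheme} can be realized, with no assumption on spectral degeneracy (cf.\ Theorems \ref{below} and \ref{deficit}).
\item If $C$ is invertible and the set is the closure of its interior, the optimal rate of exact reversal is the minimum of $\Gamma^\star(\rho)$ over the set. For any injective $C$, the optimal exact rate on a ball around $\rho$ tends to $\Gamma^\star(\rho)$, as defined in \eqref{rate}, when the ball shrinks (cf.\ Theorem \ref{main}).
\item With $n$ inputs and a rate below the optimum, the error in \eqref{approx} is exponentially small in $n$ on a set which does not shrink. The quantum working memory does not grow with $n$. For invertible non-unitary channels and sets with an interior point, the error cannot decay faster than exponentially (cf.\ Theorem \ref{fixed}).
\end{itemize}

We use two known constructions, the random purification channel \cite{TWZ,GML} and the coin doubling algorithm of Nacu and Peres \cite{NP}. The form of $A_n$ is suggested by the Bergman kernel method for writing Hermitian polynomials as sums of squares \cite{CD,BBS}. Our lower bound on the expected cost is a quantum version of the sequential Cram\'er--Rao argument \cite{Wol}, which was applied to classical factories in \cite{Men}.

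Section \ref{s2} defines the rate and establishes two of its properties. Section \ref{s3} reviews the tools. The main results are stated in section \ref{s4} and applied to phase flip noise in section \ref{s5}. Section \ref{s6} concludes, and the longer proofs are in the appendices.

\section{Optimal left inverse of a channel}\label{s2}

\subsection{States, norms and left inverses}

We write $M_d$ for the complex $d\times d$ matrices, with inner product $\langle a,b\rangle=\Tr a^*b$ and norm $\|\cdot\|_2$. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|$. Neighbourhoods and interiors of sets of states are taken in the affine space of selfadjoint matrices of trace one, and compact sets are assumed non-empty. The letters $K$ and $\kappa$ denote positive constants, large and small respectively, which may change from line to line. Unless stated otherwise, they do not depend on $n$, on $m$, or on the state within the compact set under consideration.

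Throughout, $d\geq2$ and $C:M_d\to M_{d'}$ is a channel which is injective as a linear map. Any other channel identifies two states in every open set, and so cannot be reversed there. After restricting the output space we may assume $C(\one)>0$, so that $C$ preserves full rank. We call $C$ \emph{invertible} if $d'=d$.

For a state $\tau>0$ and arbitrary complex matrices $X,B$, put
\[
\|X\|_\tau^2:=\Tr X^*\tau^{-1}X,\qquad \Var_\tau(B):=\Tr\tau B^*B-|\Tr\tau B|^2 .
\]
On traceless matrices, the first expression is the right logarithmic derivative Fisher information \cite{YL}. Direct expansion and the Cauchy--Schwarz inequality give, for traceless $D$,
\begin{equation}\label{facts}
\|z\tau+D\|_\tau^2=|z|^2+\|D\|_\tau^2,\qquad
\|X\|_1\leq\|X\|_\tau,\qquad
\Var_\tau(B)=\max_{D\neq0}\frac{|\Tr BD|^2}{\|D\|_\tau^2}.
\end{equation}

A \emph{left inverse} of $C$ is a linear map $\Lambda:M_{d'}\to M_d$ which preserves adjoints and traces and satisfies $\Lambda\circ C=\mathrm{id}$. It need not be positive. Left inverses exist by injectivity, and if $C$ is invertible then $C^{-1}$ is the only one. The dual map is defined by $\Tr\Lambda^*(B)X=\Tr B\Lambda(X)$.

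\subsection{The optimal rate}

Let $\sigma>0$ be a state with $\Lambda(\sigma)>0$. We denote by $\gamma_\Lambda(\sigma)$ the largest $\gamma$ such that
\begin{equation}\label{primal}
\gamma\,\|\Lambda(D)\|_{\Lambda(\sigma)}^2\leq\|D\|_\sigma^2\qquad\text{for all traceless }D\in M_{d'}.
\end{equation}
By the duality in \eqref{facts}, this condition is equivalent to
\begin{equation}\label{dual}
\gamma\,\Var_\sigma(\Lambda^*(B))\leq\Var_{\Lambda(\sigma)}(B)\qquad\text{for all }B\in M_d .
\end{equation}
The function $\gamma_\Lambda$ is positive and continuous. The Schwarz inequality for $C^*$ gives $\gamma_\Lambda(C(\rho))\leq1$. For a full rank state $\rho$, and a compact set $\Q$ of such states, we define
\begin{equation}\label{rate}
\Gamma^\star(\rho):=\sup_\Lambda\gamma_\Lambda(C(\rho)),\qquad
\Gamma^\star(\Q):=\sup_\Lambda\min_{\rho\in\Q}\gamma_\Lambda(C(\rho)).
\end{equation}
If $\Q_\delta(\rho)$ is the closed trace norm ball of radius $\delta$ around $\rho$, then $\Gamma^\star(\Q_\delta(\rho))\to\Gamma^\star(\rho)$ as $\delta\to0$.

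For invertible $C$ the suprema disappear, and $\Gamma^\star(\Q)=\min_\Q\Gamma^\star(\rho)$. In the notation of \cite{BGA}, the form $\Var_\rho$ has matrix $\mathbf V+\frac i2\Omega$ in a basis of centred observables, and $C^*$ has matrix $\mathbf X$. Thus \eqref{dual} reads
\[
\gamma\,(\mathbf X^{-1})^T\Big(\mathbf V'+\frac i2\Omega\Big)\mathbf X^{-1}\leq\mathbf V+\frac i2\Omega ,
\]
and $\Gamma^\star(\rho)$ equals their $(k^\star)^2$ wherever the latter is defined.

The next lemma turns the infinitesimal condition \eqref{primal} into global information.

\begin{lemma}\label{overlap}
Let $\Lambda$ be a left inverse, let $0<\Gamma<1$, and consider the set of states
\[
\mathcal U:=\{\sigma:\ \sigma>0,\ \Lambda(\sigma)>0,\ \gamma_\Lambda(\sigma)>\Gamma\}.
\]
Then $\mathcal U$ is open and convex. Moreover, if $g,h\in M_{d'}$ are non-proportional unit vectors and $\sigma=gg^*\in\mathcal U$, then
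\begin{equation}\label{key}
|\langle h,g\rangle|^{2(1-\Gamma)}\,\|\Lambda(gh^*)\|_{\Lambda(\sigma)}^{2\Gamma}<1 .
\end{equation}
\end{lemma}

\begin{proof}
Openness follows from continuity. By \eqref{dual}, $\gamma_\Lambda(\sigma)>\Gamma$ means that for every non-scalar $B$
\[
\Tr\sigma\big[\Lambda^*(B^*B)-\Gamma\Lambda^*(B)^*\Lambda^*(B)\big]-(1-\Gamma)|\Tr\sigma\Lambda^*(B)|^2>0 .
\]
The left side is concave in $\sigma$, so $\mathcal U$ is convex.

Write $gh^*=z\sigma+D$, with $z=\langle h,g\rangle$ and $D$ traceless. Since $\|gh^*\|_\sigma=\|h\|_2=1$, we have $\|D\|_\sigma^2=1-|z|^2>0$. Hence
\[
\|\Lambda(gh^*)\|^2_{\Lambda(\sigma)}\leq|z|^2+(1-|z|^2)/\gamma_\Lambda(\sigma).
\]
By the weighted arithmetic--geometric mean inequality, the left side of \eqref{key} is at most $|z|^2+(1-|z|^2)\Gamma/\gamma_\Lambda(\sigma)<1$.
\end{proof}

\section{Quick review of purification, coherent states and coin doubling}\label{s3}

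\paragraph{Purification.}
A unit vector $g\in M_{d'}$ can be viewed as a purification of the state $gg^*$. Let $\mathcal B_m$ be the symmetric subspace of the Hilbert space $M_d^{\otimes m}$. It is also the algebra of permutation invariant operators on $m$ qudits, and it is spanned by the matrices $U^{\otimes m}$ with $U$ unitary. Let $\pi(X)$ denote left multiplication by $X\in\mathcal B_m$ on the Hilbert space $\mathcal B_m$. Then $\pi$ is a $*$-isomorphism onto the operators which commute with right multiplication by every $U^{\otimes m}$, and
\[
\Tr X=\langle\one,\pi(X)\one\rangle .
\]
The analogous subspace of $M_{d'}^{\otimes n}$ is denoted $\mathcal B_n'$.

The \emph{random purification channel} \cite{TWZ,GML} is a channel $\mathcal P_n$, from $M_{d'}^{\otimes n}$ to the operators on $\mathcal B'_n$, such that
\begin{equation}\label{purif}
\mathcal P_n\big((gg^*)^{\otimes n}\big)=\int\big|(gU)^{\otimes n}\big\rangle\big\langle(gU)^{\otimes n}\big|\,dU
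\end{equation}
with $dU$ the Haar measure. Its dual averages an operator over conjugation by the right multiplications, and then applies $\pi^{-1}$.

\paragraph{Coherent states.}
The projective spaces of $M_d$ and $M_{d'}$ have complex dimensions $q=d^2-1$ and $q'=d'^2-1$. We integrate over them with the unitarily invariant probability measures, and we use the metric $\dist(g,h)=(1-|\langle g,h\rangle|^2)^{1/2}$ on unit representatives. The dimensions $\nu_m$ of $\mathcal B_m$ and $\nu'_n$ of $\mathcal B'_n$ are of order $m^q$ and $n^{q'}$. For a bounded function $F$ on projective space put
\[
T_m[F]:=\nu_m\int F(c)\,|c^{\otimes m}\rangle\langle c^{\otimes m}|\,dc,
\]
and define $T_n'$ on $\mathcal B_n'$ in the same way. These maps are positive, and $T_m[1]$ is the identity by Schur's lemma. We need a finite dimensional version of the principle that a localized operator is controlled by its Berezin transform (cf.\ \cite{AZ}).

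\begin{lemma}\label{berezin}
Let $Y_n$ be selfadjoint operators on $\mathcal B'_n$, and write $Y_n(g,h)=\langle g^{\otimes n},Y_nh^{\otimes n}\rangle$. Suppose that on unit vectors
\[
|Y_n(g,h)|\leq Ke^{-\kappa n\dist(g,h)^2},\qquad\sup_g|Y_n(g,g)|\to0 .
\]
Then $\|Y_n\|\to0$.
\end{lemma}

\begin{proof}
Inserting $T'_n[1]$ on both sides of $Y_n$ and applying Schur's test gives
\[
\|Y_n\|\leq\max_g\ \nu_n'\int|Y_n(g,h)|\,dh .
\]
After rotating $Y_n$, we may assume that the maximum is attained at a fixed vector $e$. Identify $e^\perp$ with $\mathbb C^{q'}$. The polynomials
\[
\phi_n(x,y)=Y_n\big(e+\bar x/\sqrt n,\ e+y/\sqrt n\big)
\]
are bounded by $Ke^{(|x|^2+|y|^2)/2}$ and tend to zero on $\{x=\bar y\}$. An entire function which vanishes on this set is zero, so by Montel's theorem $\phi_n\to0$ locally uniformly. For each fixed $t$, the region $\dist(e,h)\leq t/\sqrt n$ has measure $O(n^{-q'})$, and therefore contributes $o(1)$ to the bound. By the Gaussian estimate, the contribution of its complement tends to zero as $t\to\infty$, uniformly in $n$.
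\end{proof}

\paragraph{Coin doubling.}
We say that a random variable $N$ has \emph{exponential tails} if $\Pr(N>t)\leq Ke^{-\kappa t}$, uniformly in the unknown parameter. If $J$ and the i.i.d.\ variables $N_i\geq0$ have exponential tails, then so does $N_1+\dots+N_J$, even when $J$ depends on the $N_i$. To see this, separate the event $J>\delta t$ for a small $\delta$ and apply Chernoff's bound \cite[Proposition 12]{NP}. We use the following special case of \cite[Theorem 1]{NP}.

\begin{theorem}[Nacu and Peres]\label{doubling}
There is an algorithm which, given independent tosses of a coin of unknown bias $p\in[0,1/4]$, outputs a coin of bias exactly $2p$. The number of tosses has exponential tails, uniformly in $p$.
\end{theorem}

\section{Exact channel reversal on mixed qudit ensembles}\label{s4}

A \emph{protocol} receives noisy copies one at a time and stores them in a quantum memory. At each step it applies an instrument, which either stops and releases $m$ qudits, or asks for another copy. Let $N$ be the number of copies consumed. The branch $N=j$ is a completely positive map $R^{(j)}:M_{d'}^{\otimes j}\to M_d^{\otimes m}$, and the event $N>j$ is described by a positive operator $\Pi_j\in M_{d'}^{\otimes j}$. They satisfy
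\begin{equation}\label{protocol}
R^{(0)*}(\one)+\Pi_0=1,\qquad R^{(j)*}(\one)+\Pi_j=\Pi_{j-1}\otimes\one\quad(j\geq1).
\end{equation}
The protocol is \emph{exact on} $\Q$ if
\begin{equation}\label{exact}
\sum_{j\geq0}R^{(j)}\big(C(\rho)^{\otimes j}\big)=\rho^{\otimes m}\qquad\text{for all }\rho\in\Q .
\end{equation}
In particular, it stops with probability one and involves no postselection. As for classical factories, \eqref{exact} concerns the output without conditioning on $N$. Our figure of merit is the minimax cost
\[
\mathcal N_m(\Q):=\inf_{\text{exact on }\Q}\ \sup_{\rho\in\Q}\E_\rho N .
\]
It is subadditive in $m$, so $\mathcal N_m(\Q)/m$ has a limit.

We begin with the first line of \eqref{scheme}. The proof is in Appendix \ref{appA}.

\begin{theorem}\label{below}
Let $\Lambda$ be a left inverse, let $\Gamma\in(0,1)$ be rational, and let $\Sigma$ be a compact subset of the set $\mathcal U$ of Lemma \ref{overlap}. For all large $n$ such that $m=\Gamma n$ is an integer, there is a completely positive map $A_n:M_{d'}^{\otimes n}\to M_d^{\otimes m}$ with $\|A_n^*(\one)\|\leq1+o(1)$, whose deficit
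\[
E_n(\sigma):=\Lambda(\sigma)^{\otimes m}-A_n(\sigma^{\otimes n})
\]
satisfies, for all $\sigma,\sigma'\in\Sigma$,
\begin{equation}\label{three}
E_n(\sigma)\geq0,\qquad\Tr E_n(\sigma)\leq Kn^{-2},\qquad E_n(\sigma')\leq Ke^{Kn\|\sigma-\sigma'\|_2}E_n(\sigma).
\end{equation}
\end{theorem}

The eigenvalues of the deficit are exponentially small, so a crude unbiased estimator of it need not be positive. The third inequality in \eqref{three} lets us estimate it with small \emph{relative} error, and this gives the second line of \eqref{scheme}. The proof is in Appendix \ref{appB}.

\begin{theorem}\label{deficit}
Let $\Sigma_0$ be a compact convex subset of the interior of a compact set of states $\Sigma$. Let $E_n$ be matrix valued polynomials of degree at most $n$ which satisfy \eqref{three} on $\Sigma$. For all large $n$ there is a procedure which measures copies of $\sigma\in\Sigma_0$ one at a time and computes a matrix $\widehat E$ such that
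\[
\widehat E\geq0,\qquad\Tr\widehat E\leq Kn^{-2},\qquad\E_\sigma\widehat E=E_n(\sigma).
\]
The number of copies has mean at most $Kn^{5/2}$, and for each fixed $n$ it has exponential tails.
\end{theorem}

We can now state the main result, which is proved in Appendix \ref{appC}.

\begin{theorem}\label{main}
Let $C$ be an injective channel and let $\Q$ be a compact set of full rank states.
\begin{enumerate}
\item[(a)] Let $0<\Gamma<\Gamma^\star(\Q)$. For all large $m$ there is a protocol which is exact on $\Q$ and satisfies
\[
\E_\rho N\leq m/\Gamma,\qquad{\Pr}_\rho(N>m/\Gamma)\leq e^{-\kappa m}\qquad(\rho\in\Q).
\]
It releases its output in blocks of fixed size, and the size of its quantum working memory does not depend on $m$.
\item[(b)] For every $m$, a protocol which is exact on a neighbourhood of a full rank state $\rho$ has $\E_\rho N\geq m/\Gamma^\star(\rho)$.
\item[(c)] At every full rank state $\rho$,
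\[
\lim_{\delta\to0}\lim_{m\to\infty}\frac{\mathcal N_m(\Q_\delta(\rho))}{m}=\frac1{\Gamma^\star(\rho)} .
\]
If $C$ is invertible and $\Q$ is the closure of its interior, then
\[
\lim_{m\to\infty}\frac{\mathcal N_m(\Q)}m=\max_{\rho\in\Q}\frac1{\Gamma^\star(\rho)} .
\]
\end{enumerate}
\end{theorem}

The rank assumption cannot be dropped. Suppose that \eqref{exact} holds at a singular $\rho$ with $C(\rho)>0$. Then all outputs of all the maps $R^{(j)}$ are supported in the range of $\rho^{\otimes m}$, so the protocol is not exact at any full rank state.

Exact blocks can be concatenated without accumulating error. This has consequences for the problem of \cite{BGA}, in which the number of inputs is fixed. Define the minimax risk
\[
\mathcal R_n(\Q,\Gamma):=\inf_{R_n}\sup_{\rho\in\Q}\big\|R_n(C(\rho)^{\otimes n})-\rho^{\otimes\lfloor\Gamma n\rfloor}\big\|_1 ,
\]
where the infimum is over channels. The next theorem is proved in Appendix \ref{appD}.

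\begin{theorem}\label{fixed}
Let $C$ be an injective channel, $\Q$ a compact set of full rank states, and $\Gamma>0$.
\begin{enumerate}
\item[(a)] If $\Gamma<\Gamma^\star(\Q)$, then $\mathcal R_n(\Q,\Gamma)\leq e^{-\kappa n}$ for large $n$. This is achieved by reading the inputs in sequence, with a quantum working memory whose size does not depend on $n$.
\item[(b)] If $C$ is invertible and not unitary, and $\Q$ has an interior point, then $\mathcal R_n(\Q,\Gamma)\geq e^{-Kn}$ for large $n$.
\item[(c)] If $\rho>0$, $\Gamma>\Gamma^\star(\rho)$ and $\delta_n=n^{-1/2+\epsilon}$ with $0<\epsilon<1/2$, then $\liminf_n\mathcal R_n(\Q_{\delta_n}(\rho),\Gamma)>0$.
\end{enumerate}
\end{theorem}

Part (c) is a converse of the kind obtained in \cite{BGA,KM,YT}. We include it to show that the local rates for zero error and for vanishing error agree in the full generality of Theorem \ref{main}.

\section{Example: exact reversal of the phase flip qubit channel}\label{s5}

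The phase flip channel with parameter $p\in(1/2,1)$ acts on Bloch vectors as
\[
\mathbf r=(r_x,r_y,r_z)\mapsto(\mu r_x,\mu r_y,r_z),\qquad\mu=2p-1 .
\]
Let $B$ be a combination of the Pauli matrices with coefficients $\mathbf b\in\mathbb C^3$. Then
\[
\Var_\rho(B)=\mathbf b^*\mathbf G\mathbf b,\qquad
\Var_{C(\rho)}(\Lambda^*(B))=\mathbf b^*\big(\mathbf G+(\mu^{-2}-1)\mathbf H\big)\mathbf b ,
\]
where
\[
\mathbf G_{jk}=\delta_{jk}+i\sum_l\varepsilon_{jkl}r_l-r_jr_k,\qquad
\mathbf H=\begin{pmatrix}1&ir_z&0\\-ir_z&1&0\\0&0&0\end{pmatrix}.
\]
The inverse of $\mathbf G$ has entries $(\delta_{jk}-i\sum_l\varepsilon_{jkl}r_l)/(1-|\mathbf r|^2)$. Hence the only non-zero eigenvalue of $\mathbf G^{-1}\mathbf H$ is $(1-r_z^2)/(1-|\mathbf r|^2)$, and \eqref{dual} gives
\[
\frac1{\Gamma^\star(\rho)}=1+\Big(\frac1{\mu^2}-1\Big)\frac{1-r_z^2}{1-|\mathbf r|^2}.
\]
On the $z$ axis and in the equatorial plane, this agrees with the expressions in \cite{BGA}.

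Suppose that we know only that $|\mathbf r|\leq r_0$, where $0<r_0<1$. This set contains the degenerate state $\one/2$. By Theorem \ref{main}, the optimal number of noisy qubits per exactly restored qubit is
\[
\lim_{m\to\infty}\frac{\mathcal N_m}m=1+\frac{4p(1-p)}{(2p-1)^2(1-r_0^2)} .
\]
For instance, $p=0.9$ and $r_0=1/2$ give the value $7/4$. The cost diverges as the set approaches the pure states.

\section{Conclusions}\label{s6}

For injective channels and full rank states, the locally optimal rate of approximate reversal is also the locally optimal rate of exact reversal. For invertible channels this extends to a minimax statement on fixed compact regions. Since exact blocks can be repeated, every smaller rate is attainable with exponentially small error and bounded quantum memory.

Several questions remain open. We have not estimated how the block size depends on the dimension or on the gap $\Gamma^\star-\Gamma$. When $d'>d$ the best left inverse may vary with the state, and we have not shown that our two bounds meet on large sets. We have also not computed the limiting risk above the optimal rate.

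\appendix

\section{Proof of Theorem \ref{below}}\label{appA}

Choose compact sets $\Sigma\subset\Sigma_1\subset\Sigma_2\subset\mathcal U$, each contained in the interior of the next. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $\Sigma_1$ and equal to $1$ near $\Sigma$. For non-zero $h\in M_{d'}$ and $b\in M_d$ put
\[
s(h)=\frac{hh^*}{\|h\|_2^2},\qquad u(b)=\Big\|\frac{bb^*}{\|b\|_2^2}-\frac{\one}d\Big\|_2^2 .
\]
Thus $u(b)=0$ exactly when $b$ is a multiple of a unitary. Whenever $\Lambda(s(h))>0$, define $V_{h,b}:\mathcal B_n'\to\mathcal B_m$ by
\begin{equation}\label{kraus}
V_{h,b}\,g^{\otimes n}=\frac{\langle h,g\rangle^{n-m}\,\big(\Lambda(gh^*)b\big)^{\otimes m}}{Z(h,b)^{n/2}},\qquad
Z(h,b)=\|h\|_2^{2(1-\Gamma)}\big(\Tr b^*\Lambda(hh^*)b\big)^\Gamma .
\end{equation}
This is the restriction of a tensor product of linear maps. Up to a phase, it depends only on the rays of $h$ and $b$. These will be our Kraus operators.

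\subsection{Estimates for the Kraus operators}

Let $g$ be a unit vector with $\sigma=gg^*\in\Sigma_2$, and let $\rho=\Lambda(\sigma)$. Up to a phase,
\begin{equation}\label{weight}
(\rho^{-1/2})^{\otimes m}\,V_{h,b}\,g^{\otimes n}=W^{n/2}c^{\otimes m},\qquad
W=\frac{|\langle h,g\rangle|^{2(1-\Gamma)}\|\Lambda(gh^*)b\|_\rho^{2\Gamma}}{Z(h,b)},
\end{equation}
where $c$ is a unit vector along $\rho^{-1/2}\Lambda(gh^*)b$, chosen arbitrarily if this matrix is zero.

We parametrize the rays $h$ not orthogonal to $g$ by $gh^*=\sigma+D$, with $D$ traceless. Then
\[
hh^*=\sigma+D+D^*+D^*\sigma^{-1}D,\qquad\|h\|_2^2=1+\|D\|_\sigma^2 .
\]
For small $r$ and $\|D\|_2\leq r$, the matrix $\rho+\Lambda(D)$ is invertible and $\Lambda(hh^*)>0$, uniformly in $\sigma\in\Sigma_2$. In this region we substitute
\begin{equation}\label{subst}
b=(\rho+\Lambda(D))^{-1}\rho\,a,\qquad\Tr a^*\rho a=1 .
\end{equation}
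Then $c=\rho^{1/2}a$ and $\|\Lambda(gh^*)b\|_\rho=1$. Comparing $\Lambda(hh^*)$ with $\Lambda(gh^*)^*\rho^{-1}\Lambda(gh^*)$, we find $W=e^{-\Psi}$ with
\begin{align*}
\Psi(\sigma,a,D)={}&(1-\Gamma)\log\big(1+\|D\|_\sigma^2\big)\\
&+\Gamma\log\Big(1+\Tr bb^*\big[\Lambda(D^*\sigma^{-1}D)-\Lambda(D)^*\rho^{-1}\Lambda(D)\big]\Big).
\end{align*}
For every $a$, the function $\Psi$ and its gradient vanish at $D=0$. If $u(a)=0$, then $aa^*=\one$. Since $\Lambda$ preserves the trace, the quadratic part of $\Psi$ is then
\[
\|D\|_\sigma^2-\Gamma\|\Lambda(D)\|_\rho^2 ,
\]
which is positive definite because $\sigma\in\mathcal U$. By compactness we can choose $\epsilon_0>0$, and then $r>0$, such that
\begin{equation}\label{near}
\Psi\geq\kappa\|D\|_2^2\qquad\text{for }\sigma\in\Sigma_2,\quad u(a)\leq3\epsilon_0,\quad\|D\|_2\leq r ,
\end{equation}
and such that $|u(b)-u(a)|\leq\epsilon_0$ for all $a$ whenever $\|D\|_2\leq r$.

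Let $\mathcal O_g$ be the open set of rays $h$ with $\|D\|_2<r$. If $h$ is a unit vector and $b$ is unitary, then $Z(h,b)=1$ and $W$ is the left side of \eqref{key}. By Lemma \ref{overlap} and compactness, there is $\epsilon_1\in(0,\epsilon_0]$ such that
\begin{equation}\label{far}
W\leq e^{-\kappa}\qquad\text{for }gg^*\in\Sigma_2,\quad s(h)\in\Sigma_1,\quad h\notin\mathcal O_g,\quad u(b)\leq\epsilon_1 .
\end{equation}

We claim that, after decreasing $\epsilon_1$,
\begin{equation}\label{gauss}
|\langle\one,V_{h,b}\,g^{\otimes n}\rangle|\leq\exp\big(-\kappa n\,[\dist(g,h)^2+\dist(b,\one)^2]\big)
\end{equation}
for \emph{all} unit vectors $g$, provided that $s(h)\in\Sigma_1$ and $u(b)\leq\epsilon_1$. To prove this, choose $r'>0$ such that $s(h)\in\Sigma_1$ and $\dist(g,h)<r'$ imply $gg^*\in\Sigma_2$ and $h\in\mathcal O_g$.

Suppose first that $\dist(g,h)<r'$. By \eqref{weight} and \eqref{near}, the left side of \eqref{gauss} equals
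\[
W^{n/2}|\langle\rho^{1/2},c\rangle|^m\leq\exp\big(-\kappa n\,[\|D\|_2^2+\dist(c,\rho^{1/2})^2]\big).
\]
We have $\dist(g,h)\leq K\|D\|_2$, and \eqref{subst} gives $\dist(b,\one)\leq K(\|D\|_2+\dist(c,\rho^{1/2}))$. This proves \eqref{gauss} in the first case.

Suppose next that $\dist(g,h)\geq r'$, with $\|h\|_2=1$. For unitary $b$, \eqref{facts} gives
\[
|\Tr\Lambda(gh^*)b|\leq\|\Lambda(hg^*)\|_1\leq\|\Lambda(hg^*)\|_{\Lambda(hh^*)} .
\]
By \eqref{key} with $g$ and $h$ exchanged, $|\langle\one,V_{h,b}g^{\otimes n}\rangle|^{2/n}<1$. This quantity is continuous and does not depend on $n$. By compactness it is at most $e^{-\kappa}$ for $u(b)\leq\epsilon_1$, if $\epsilon_1$ is small enough. Since all distances are at most one, \eqref{gauss} follows.

\subsection{Construction of the map}

Let $f(s,b)$ be a smooth function supported in $\Sigma_1\times\{u\leq\epsilon_1\}$ and invariant under $b\mapsto bU$ for unitary $U$. Put
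\[
\widetilde A_f(X)=n^{q'}\nu_m\iint f(s(h),b)\,V_{h,b}XV_{h,b}^*\,dh\,db .
\]
Replacing $b$ by $bU$ shows that $\widetilde A_f(X)$ commutes with the right multiplications. Hence $A_f:=\pi^{-1}\circ\widetilde A_f\circ\mathcal P_n$ is well defined, and it is completely positive if $f\geq0$. Since $V_{h,b}(gU)^{\otimes n}=V_{hU^*,b}\,g^{\otimes n}$, equation \eqref{purif} gives
\[
\pi\big(A_f(\sigma^{\otimes n})\big)=\widetilde A_f\big(|g^{\otimes n}\rangle\langle g^{\otimes n}|\big),\qquad\sigma=gg^* .
\]

For $\sigma\in\Sigma_2$, consider the output relative to the target,
\[
X_f(\sigma):=(\rho^{-1/2})^{\otimes m}A_f(\sigma^{\otimes n})(\rho^{-1/2})^{\otimes m}.
\]
By \eqref{weight} and \eqref{far}, the rays $h\notin\mathcal O_g$ contribute $O(e^{-\kappa n})$ to $\pi(X_f(\sigma))$ in operator norm. On $\mathcal O_g$ we change variables from $(h,b)$ to $(D,c)$, writing $dh\,db=J(\sigma,a,D)\,dD\,dc$. The Jacobian $J$ is smooth and positive. It depends on $g$ only through $\sigma$, because $g\mapsto gU$ changes $h$ into $hU$. We obtain
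\begin{equation}\label{toeplitz}
\pi(X_f(\sigma))=T_m\big[c\mapsto I_nf(\sigma,\rho^{-1/2}c)\big]+O(e^{-\kappa n}),
\end{equation}
where
\[
I_nf(\sigma,a)=n^{q'}\int_{\|D\|_2<r}f(s(h),b)\,e^{-n\Psi(\sigma,a,D)}J(\sigma,a,D)\,dD .
\]
An operator inequality for $A_f$ is thus reduced to a pointwise inequality for $I_nf$.

The integral vanishes if $u(a)>2\epsilon_0$. For $u(a)\leq3\epsilon_0$, the bound \eqref{near} permits Laplace's method in $2q'$ real dimensions. We substitute $D=D'/\sqrt n$ and expand, and the terms of odd order integrate to zero. Since $(s(h),b)=(\sigma,a)$ at $D=0$, this gives
\begin{equation}\label{laplace}
I_nf=\ell f+n^{-1}Lf+O(n^{-2})
\end{equation}
for each fixed $f$, uniformly in $\sigma\in\Sigma_2$ and $a$. Here $\ell$ is a smooth positive function, and $L$ is a real differential operator of order two with smooth coefficients. Both are defined near $\Sigma_2\times\{u\leq3\epsilon_0\}$, and we extend $\ell f$ and $Lf$ by zero. Like $\Psi$ and $J$, both are invariant under $a\mapsto aU$.

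Let $\omega(b)\in[0,1]$ be a smooth function of $u(b)$, equal to $0$ for $u\leq\epsilon_1/2$ and to $1$ for $u\geq\epsilon_1$. We choose
\[
\zeta(s,b)=\chi(s)\big(1-\omega(b)^4\big),\qquad f_n=\frac\zeta\ell\Big(1-\frac1nL(1/\ell)\Big).
\]
Then $f_n\geq0$ for large $n$. Applying \eqref{laplace} to its two terms gives
\begin{equation}\label{symbol}
I_nf_n=\zeta+n^{-1}\big[L(\zeta/\ell)-\zeta L(1/\ell)\big]+O(n^{-2}).
\end{equation}
Every term in the bracket contains a first or second derivative of $\zeta$. For $\sigma\in\Sigma$ these are derivatives of $\omega^4$, and so they are $O(\omega^2)$. Moreover,
\[
K\omega^2/n\leq\tfrac12\omega^4+\tfrac12K^2n^{-2}.
\]
By \eqref{toeplitz} and the positivity of $T_m$, there is therefore a constant $K_0>0$ such that for $\sigma\in\Sigma$
\begin{equation}\label{sandwich}
T_m\big[\tfrac12\omega^4-K_0n^{-2}\big]\leq\pi\big(\one-X_{f_n}(\sigma)\big)\leq T_m\big[\tfrac32\omega^4+K_0n^{-2}\big],
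\end{equation}
where $\omega$ is evaluated at $\rho^{-1/2}c$. We define
\[
A_n:=(1-2K_0n^{-2})A_{f_n}.
\]

\subsection{The deficit}

By \eqref{sandwich}, the operator $\pi(\one-(1-2K_0n^{-2})X_{f_n})$ lies between two fixed positive multiples of $T_m[n^{-2}+\omega^4]$. Conjugating with $\pi((\rho^{1/2})^{\otimes m})$, we get
\begin{equation}\label{compare}
\kappa\,G(\rho)\leq\pi(E_n(\sigma))\leq K\,G(\rho)\qquad(\sigma\in\Sigma),
\end{equation}
where
\begin{align*}
G(\rho)&=\nu_m\int\big(n^{-2}+\omega(\rho^{-1/2}c)^4\big)\,\big|(\rho^{1/2}c)^{\otimes m}\big\rangle\big\langle(\rho^{1/2}c)^{\otimes m}\big|\,dc\\
&=\nu_m\int\frac{n^{-2}+\omega(\rho^{-1}v)^4}{(\det\rho)^d\,\|v\|_\rho^{2(m+d^2)}}\,|v^{\otimes m}\rangle\langle v^{\otimes m}|\,dv .
\end{align*}
The second line comes from the substitution $c=\rho^{-1/2}v/\|v\|_\rho$ with $\|v\|_2=1$, whose Jacobian is $(\det\rho)^{-d}\|v\|_\rho^{-2d^2}$.

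The positivity of $E_n(\sigma)$ is immediate from \eqref{compare}. Next, the first expression for $G$ gives
\[
\langle\one,G(\rho)\one\rangle=n^{-2}+\nu_m\int\omega(\rho^{-1/2}c)^4\,|\langle\rho^{1/2},c\rangle|^{2m}\,dc=n^{-2}+O(e^{-\kappa n}),
\]
because $\omega(\rho^{-1/2}c)$ vanishes for $c$ near $\rho^{1/2}$. This bounds the trace.

Finally, the functions $\omega(\rho^{-1}v)$, $\log\|v\|_\rho$ and $\log\det\rho$ are Lipschitz in $\rho$ on the convex hull of $\Lambda(\Sigma)$, uniformly in $v$. The function $t\mapsto\log(n^{-2}+t^4)$ has Lipschitz constant at most $4\sqrt n$. Hence the logarithm of the density in the second expression for $G$ is $Kn$-Lipschitz in $\rho$, and
\[
G(\rho')\leq e^{Kn\|\rho-\rho'\|_2}G(\rho).
\]
Together with \eqref{compare}, this completes the proof of \eqref{three}.

\subsection{Normalization}

We have $A_{f_n}^*(\one)=\mathcal P_n^*(H_n)$, where
\[
H_n=n^{q'}\nu_m\iint f_n(s(h),b)\,V_{h,b}^*|\one\rangle\langle\one|V_{h,b}\,dh\,db .
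\]
Since $\mathcal P_n^*$ is positive and unital, it is enough to bound $\|H_n\|$. We apply Lemma \ref{berezin} to $Y_n=H_n-T_n'[\chi\circ s]$.

The triangle inequality gives
\[
\dist(g,h)^2+\dist(g',h)^2\geq\tfrac12\dist(g,h)^2+\tfrac14\dist(g,g')^2 .
\]
Integrating \eqref{gauss} therefore yields $|H_n(g,g')|\leq Ke^{-\kappa n\dist(g,g')^2}$, since the Gaussian integrals over $h$ and $b$ cancel the prefactor $n^{q'}\nu_m$. The same bound holds for $T'_n[\chi\circ s]$, because $|\langle g,h\rangle|^n\leq e^{-n\dist(g,h)^2/2}$.

If $\sigma=gg^*\in\Sigma_2$, then \eqref{toeplitz} and \eqref{symbol} give, uniformly,
\[
H_n(g,g)=\Tr A_{f_n}(\sigma^{\otimes n})=\nu_m\int\zeta(\sigma,\rho^{-1/2}c)\,|\langle\rho^{1/2},c\rangle|^{2m}dc+o(1)=\chi(\sigma)+o(1).
\]
If $gg^*\notin\Sigma_2$, then $\chi(gg^*)=0$, and $\dist(g,h)\geq r'$ on the support of the integrand. So $H_n(g,g)$ is exponentially small by \eqref{gauss}. The diagonal of $T_n'[\chi\circ s]$ also converges uniformly to $\chi(gg^*)$, by uniform continuity.

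Lemma \ref{berezin} now gives $\|Y_n\|\to0$. As $0\leq\chi\leq1$, we conclude that $\|A_n^*(\one)\|\leq\|H_n\|\leq1+o(1)$.\hfill$\square$

\section{Proof of Theorem \ref{deficit}}\label{appB}

Let $\Sigma_0^r$ be the closed $r$-neighbourhood of $\Sigma_0$ in the norm $\|\cdot\|_2$, and fix $r>0$ with $\Sigma_0^{3r}\subset\Sigma$. Let $e_1,\dots,e_{q'}$ be an orthonormal basis of the traceless selfadjoint matrices.

\subsection{An unbiased estimator which stays near $\Sigma_0$}

Measure each observable $e_a$ on $l$ copies, and let $\hat\sigma$ be the resulting linear estimator of $\sigma$. It is unbiased, and for $\sigma\in\Sigma_0$ the event $\mathcal F=\{\hat\sigma\notin\Sigma_0^r\}$ has probability at most $q'/(lr^2)$. Fix $\sigma_0\in\Sigma_0$, and let $\xi^0$ equal $\sigma_0$ on $\mathcal F$ and $\hat\sigma$ otherwise. The coordinates $x_a=\langle e_a,\hat\sigma-\sigma_0\rangle$ lie in $[-2,2]$, and
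\[
\sigma=\E\xi^0+2\sum_a(p_a^+-p_a^-)e_a,\qquad p_a^\pm:=\tfrac12\E\big[1_{\mathcal F}\max(\pm x_a,0)\big]\leq\frac{q'}{lr^2}.
\]
A coin of bias $p_a^\pm$ can be tossed using $lq'$ fresh copies.

Choose $j$ with $2^{1-j}\sqrt{q'}\leq r$, and then $l$ with $2^jq'/(lr^2)\leq1/4$. Applying Theorem \ref{doubling} $j$ times, we obtain coins $Y_a^\pm\in\{0,1\}$ of bias $2^jp_a^\pm$. The matrix
\[
\xi:=\xi^0+2^{1-j}\sum_a(Y_a^+-Y_a^-)e_a
\]
always lies in $\Sigma_0^{2r}$, and $\E\xi=\sigma$. The number of copies needed to produce it has exponential tails. This construction does not depend on $n$.

\subsection{A positive unbiased estimator of the deficit}

Let $k=\lceil n^{5/2}\rceil$, and generate independent samples $\xi_1,\dots,\xi_k$ as above. This has the stated cost. Let $\widehat E(\xi_1,\dots,\xi_k)$ be the polar form of $E_n$, that is, the unique symmetric function which is affine in each argument and equals $E_n(\sigma)$ when all its arguments equal $\sigma$. This is the usual U-statistic \cite{Hoe}, and it is unbiased by independence.

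The sample mean $\bar\xi$ lies in $\Sigma_0^{2r}$ by convexity. In view of \eqref{three}, it remains to prove that for large $n$ we always have
\begin{equation}\label{relative}
\tfrac12E_n(\bar\xi)\leq\widehat E\leq\tfrac32E_n(\bar\xi).
\end{equation}

Fix a vector $\psi$, and consider the real polynomial
\[
P(y)=\Big\langle\psi,E_n\Big(\bar\xi+\sum_ay_ae_a\Big)\psi\Big\rangle=\sum_{|\alpha|\leq n}c_\alpha y^\alpha .
\]
By \eqref{three}, $0\leq P(y)\leq Ke^{Kn|y|}P(0)$ for $|y|\leq r$. If $P(0)=0$, then $P$ vanishes identically and there is nothing to prove. Otherwise we normalize so that $P(0)=1$.

We first bound the coefficients. Chebyshev's extremal inequality states that a real polynomial $Q$ of degree at most $n$ satisfies
\begin{equation}\label{cheb}
|Q(t)|\leq(2|t|/r)^n\max_{[-r,r]}|Q|\qquad\text{for real }|t|\geq r .
\end{equation}
Hence, for every unit vector $v\in\mathbb R^{q'}$ and all real $t$,
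\[
\log|P(tv)|\leq K+Kn|t|^{5/6}.
\]
In either half plane, the logarithm of the modulus of a polynomial is at most the Poisson integral of its boundary values. The Poisson integral of $|t|^{5/6}$ at $z$ is at most $K|z|^{5/6}$. So the last bound holds for complex $t$ as well, with a larger $K$.

For $1\leq j\leq n$, Cauchy's estimate on the circle $|t|=(j/n)^{6/5}$ now bounds the homogeneous part of $P$ of degree $j$ by $K^j(n/j)^{6j/5}$ on the unit sphere. By polarization, the sum of the moduli of the coefficients of a homogeneous polynomial of degree $j$ is at most $(eq')^j$ times its maximum modulus on the sphere. Therefore
\begin{equation}\label{coeff}
\sum_{|\alpha|=j}|c_\alpha|\leq K^j(n/j)^{6j/5}.
\end{equation}

Let $y_{(i)}\in\mathbb R^{q'}$ be the coordinates of $\xi_i-\bar\xi$. These vectors are bounded and sum to zero. For $|\alpha|=j$, the polar form of $y^\alpha$ is
\[
\frac{\alpha!}{k(k-1)\cdots(k-j+1)}\times\Big(\text{the coefficient of }t^\alpha\text{ in }\prod_{i=1}^k(1+t\cdot y_{(i)})\Big).
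\]
Since $|1+z|\leq\exp(\operatorname{Re}z+|z|^2/2)$ and the linear terms cancel, the product is at most $\exp(Kk|t|^2)$ in modulus for $t\in\mathbb C^{q'}$. Cauchy's estimate on the torus $|t_a|=\sqrt{j/k}$ bounds the coefficient by $K^j(k/j)^{j/2}$. As $j\leq n\leq k/2$, the prefactor is at most $(2j/k)^j$. So the polar form of $y^\alpha$ is at most $K^j(j/k)^{j/2}$ in modulus. Combining this with \eqref{coeff},
\[
\big|\langle\psi,\widehat E\psi\rangle-1\big|\leq\sum_{j=1}^nK^j\Big(\frac nj\Big)^{6j/5}\Big(\frac jk\Big)^{j/2}\leq\sum_{j\geq1}\big(Kn^{-1/20}\big)^j\leq\frac12
\]
for large $n$. The constants do not depend on $\psi$ or on the sample, so \eqref{relative} follows.\hfill$\square$

\section{Proof of Theorem \ref{main}}\label{appC}

\subsection{Achievability}

Choose a left inverse $\Lambda$ and a rational $\Gamma_1$ with
\[
\Gamma<\Gamma_1<\min_{\rho\in\Q}\gamma_\Lambda(C(\rho))\leq1 .
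\]
Let $\mathcal U$ be the set associated with $\Lambda$ and $\Gamma_1$. By Lemma \ref{overlap}, it contains the convex hull $\Sigma_0$ of $C(\Q)$, and hence a compact neighbourhood $\Sigma$ of $\Sigma_0$. Apply Theorems \ref{below} and \ref{deficit} with $n=n_0$ and $m_0=\Gamma_1n_0$. Put $\alpha=\|A_{n_0}^*(\one)\|$, and let $\beta=Kn_0^{-2}$ be the bound on $\Tr\widehat E$. One \emph{round} proceeds as follows.
\begin{itemize}
\item With probability $\alpha/(\alpha+\beta)$, take $n_0$ copies and apply a two-outcome instrument whose successful branch is $A_{n_0}/\alpha$.
\item Otherwise compute $\widehat E$. With probability $\Tr\widehat E/\beta$, declare success and prepare the state $\widehat E/\Tr\widehat E$.
\end{itemize}
For $\sigma=C(\rho)$ with $\rho\in\Q$, the unnormalized output on success is
\[
\frac{A_{n_0}(\sigma^{\otimes n_0})+E_{n_0}(\sigma)}{\alpha+\beta}=\frac{\rho^{\otimes m_0}}{\alpha+\beta}.
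\]
We repeat rounds on fresh copies until the first success. The resulting block is exactly in the state $\rho^{\otimes m_0}$, and the number of rounds is geometric with mean $\alpha+\beta$. The cost of a block has exponential tails. By Wald's identity, its mean is at most
\[
\alpha n_0+\beta Kn_0^{5/2}\leq(1+o(1))\,n_0=(1+o(1))\,m_0/\Gamma_1 .
\]
Fix $n_0$ so large that this bound is strictly less than $m_0/\Gamma$.

To produce $m$ qudits, run $\lceil m/m_0\rceil$ independent blocks and discard the surplus. For large $m$ the mean cost is at most $m/\Gamma$, and Chernoff's bound gives the tail estimate, uniformly on $\Q$. The only quantum operations are one fixed instrument, single-copy measurements, and preparations of $m_0$ qudits. This proves (a).

\subsection{A sequential Cram\'er--Rao inequality}

Consider any protocol and a state $\sigma>0$. Put $\Phi_k(\tau)=\sum_{j\leq k}R^{(j)}(\tau^{\otimes j})$, and let $\dot\Phi_k(D)$ be its derivative at $\sigma$ in a complex traceless direction $D$. We claim that for every $F\in M_d^{\otimes m}$
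\begin{equation}\label{CR}
|\Tr F\dot\Phi_k(D)|^2\leq\E[\min(N,k)]\ \|D\|_\sigma^2\ \Tr F^*F\,\Phi_k(\sigma).
\end{equation}

Let $S_j=\sum_{i\leq j}(\sigma^{-1}D)^{(i)}$, where the superscript indicates the tensor factor. The derivative of $\tau^{\otimes j}$ is $\sigma^{\otimes j}S_j$. Put $X_j=S_j^*\sigma^{\otimes j}S_j\geq0$. The Cauchy--Schwarz inequality, applied to Kraus representations of the $R^{(j)}$, gives
\[
|\Tr F\dot\Phi_k(D)|^2\leq\Big(\sum_{j\leq k}\Tr R^{(j)}(X_j)\Big)\Tr F^*F\,\Phi_k(\sigma).
\]
Since $\Tr D=0$, the partial trace of $X_j$ over the last factor is $X_{j-1}+\|D\|_\sigma^2\,\sigma^{\otimes(j-1)}$. By \eqref{protocol} and induction,
\[
\sum_{j\leq k}\Tr R^{(j)}(X_j)+\Tr\Pi_kX_k=\|D\|_\sigma^2\sum_{0\leq j<k}\Pr(N>j).
\]
This proves \eqref{CR}.

\subsection{Optimality}

Here $m$ is fixed, and constants may depend on it. Let the protocol be exact near $\rho$, put $\sigma=C(\rho)$, and assume $\E_\rho N<\infty$. We extract a left inverse from the protocol.

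For $B$ with $\Tr\rho B=0$ let $F(B)=\sum_{i\leq m}B^{(i)}$. For traceless $D$, define the traceless matrix $\Lambda_k(D)$ by
\[
\Tr B\Lambda_k(D)=m^{-1}\Tr F(B)\dot\Phi_k(D)\qquad\text{for all such }B .
\]
The map $\Lambda_k$ is linear and preserves adjoints. Since $\Phi_k(\sigma)\leq\rho^{\otimes m}$, the last factor in \eqref{CR} is at most $m\Var_\rho(B)$. By duality,
\begin{equation}\label{normbound}
m\,\|\Lambda_k(D)\|_\rho^2\leq\E_\rho N\ \|D\|_\sigma^2 .
\end{equation}
Let $\Lambda$ be a subsequential limit of the $\Lambda_k$, extended by $\Lambda(\sigma)=\rho$. It preserves adjoints and traces.

To see that $\Lambda\circ C=\mathrm{id}$, take a traceless selfadjoint $D_0$ and a unit vector $\psi$. Put $\tau_t=\sigma+tC(D_0)$ and
\[
v_k(t)=\big\langle\psi,\big[(\rho+tD_0)^{\otimes m}-\Phi_k(\tau_t)\big]\psi\big\rangle .
\]
By exactness, $v_k\geq0$ on an interval $|t|\leq t_0$ which does not depend on $k$, and on which $\tau_t>0$. Also $v_k(0)\leq\Pr(N>k)=o(1/k)$, because the mean of $N$ is finite.

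Now $\Phi_k(\tau_t)$ is the image of $\tau_t^{\otimes k}$ under a trace non-increasing completely positive map. The terms of $\partial_t^2\tau_t^{\otimes k}$ belonging to different pairs of factors are orthogonal for the norm weighted by $\tau_t^{\otimes k}$. By \eqref{facts}, it follows that
\[
\|\partial_t^2\tau_t^{\otimes k}\|_1\leq2k\|C(D_0)\|^2_{\tau_t},
\]
and so $|v_k''|\leq Kk$ on the interval. Taylor's formula and $v_k(\pm t)\geq0$ give
\[
|v_k'(0)|\leq v_k(0)/t+Kkt\qquad(0<t\leq t_0).
\]
Taking $t=\delta/k$, and letting first $k\to\infty$ and then $\delta\to0$, we find $v_k'(0)\to0$. Thus $\dot\Phi_k(C(D_0))$ converges to the derivative of $(\rho+tD_0)^{\otimes m}$ at $t=0$, which means that $\Lambda(C(D_0))=D_0$.

Hence $\Lambda$ is a left inverse, and \eqref{normbound} gives $m\leq\gamma_\Lambda(\sigma)\,\E_\rho N\leq\Gamma^\star(\rho)\,\E_\rho N$. This proves (b).

The first formula in (c) follows from (a), (b) and $\Gamma^\star(\Q_\delta(\rho))\to\Gamma^\star(\rho)$. For the second, we apply (b) at the interior points of $\Q$ and use the continuity of $\Gamma^\star(\rho)=\gamma_{C^{-1}}(C(\rho))$. The matching upper bound is (a).\hfill$\square$

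\section{Proof of Theorem \ref{fixed}}\label{appD}

Throughout this appendix $m=\lfloor\Gamma n\rfloor$.

\smallskip
(a) Run the protocol of Theorem \ref{main}(a). If it asks for more than $n$ copies, fill the missing outputs with a fixed state. The resulting state and $\rho^{\otimes m}$ share the contribution of the branches $N\leq n$. Their distance is therefore at most $2\Pr_\rho(N>n)\leq2e^{-\kappa m}$.

\smallskip
(b) Suppose that $\Lambda=C^{-1}$ were positive. Then $C$ would be an affine bijection of the state space, and hence a unitary or antiunitary conjugation by Kadison's theorem \cite{Kad}. The first case is excluded by assumption, and the second by complete positivity. So there are a state $\tau_1$ and a unit vector $\psi$ with $\langle\psi,\Lambda(\tau_1)\psi\rangle=-\eta<0$.

Let $\rho$ be an interior point of $\Q$, and put $\tau_t=(1-t)C(\rho)+t\tau_1$. There is $t_0\in(0,1)$ such that $\Lambda(\tau_t)\in\Q$ for $|t|\leq t_0$. For any channel $R_n$ with $m\geq1$ outputs,
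\[
Q(t)=\Tr\big[(|\psi\rangle\langle\psi|)^{(1)}R_n(\tau_t^{\otimes n})\big]-\langle\psi,\Lambda(\tau_t)\psi\rangle
\]
is a polynomial of degree at most $n$ with $Q(1)\geq\eta$. On $[-t_0,t_0]$ its modulus is at most the maximum error of $R_n$. By \eqref{cheb}, that error is at least $\eta(t_0/2)^n$.

\smallskip
(c) Suppose that, along a subsequence, the maximum error of channels $R_n$ on $\Q_{\delta_n}(\rho)$ tends to zero. Put $\sigma=C(\rho)$, and regard $R_n$ as a protocol with $N=n$.

Let $B_a$ be a selfadjoint basis of $\{B:\Tr\rho B=0\}$, and put $F_a=m^{-1/2}\sum_iB_a^{(i)}$. For $\theta\geq1$, let $F_a^\theta$ be obtained from $F_a$ by clipping its eigenvalues to $[-\theta,\theta]$. The fourth moments of $F_a$ are bounded, so
\begin{equation}\label{clip}
\Tr\rho^{\otimes m}(F_a-F_a^\theta)^2\leq K/\theta^2 .
\end{equation}
Extend $B_a\mapsto F_a^\theta$ to a complex linear map $B\mapsto F^\theta(B)$. Define $\Lambda_{n,\theta}$, from traceless matrices to traceless matrices, by
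\[
\Tr B\Lambda_{n,\theta}(D)=m^{-1/2}\Tr F^\theta(B)\dot\Phi_n(D).
\]
For fixed $\theta$ the operators $F^\theta(B)$ are bounded, so in \eqref{CR} we may replace $\Phi_n(\sigma)$ by $\rho^{\otimes m}$ up to $o(1)$. With \eqref{clip}, this gives
\begin{equation}\label{normbound2}
\Gamma\,\|\Lambda_{n,\theta}(D)\|_\rho^2\leq\big(1+K/\theta+o(1)\big)\|D\|_\sigma^2 .
\end{equation}

For traceless selfadjoint $D_0$ put $\rho_t=\rho+tD_0/\sqrt m$, and consider the polynomials
\[
w_n(t)=\Tr F_a^\theta\big[R_n(C(\rho_t)^{\otimes n})-\rho_t^{\otimes m}\big].
\]
By \eqref{facts} they are bounded by $2\theta e^{K|t|^2}$ for complex $t$, and by assumption they tend to zero for real $t$. Vitali's theorem gives $w_n'(0)\to0$. By \eqref{clip} and the Cauchy--Schwarz inequality, the derivative of $\Tr F_a^\theta\rho_t^{\otimes m}$ at zero is $\Tr B_aD_0+O(1/\theta)$. Therefore
\[
\Lambda_{n,\theta}(C(D_0))=D_0+O(1/\theta)+o(1).
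\]
Take subsequential limits as $n\to\infty$ and then $\theta\to\infty$, and extend the limit by $\Lambda(\sigma)=\rho$. We obtain a left inverse, which satisfies $\gamma_\Lambda(\sigma)\geq\Gamma$ by \eqref{normbound2}. This contradicts $\Gamma>\Gamma^\star(\rho)$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{JP} Jen\v{c}ov\'a A and Petz D 2006 Sufficiency in quantum statistical inference \emph{Commun. Math. Phys.} \textbf{263} 259

\bibitem{BGA} Bowles P, Gu\c{t}\u{a} M and Adesso G 2012 Asymptotically optimal quantum channel reversal for qudit ensembles and multimode Gaussian states, arXiv:1208.3569

\bibitem{KG} Kahn J and Gu\c{t}\u{a} M 2009 Local asymptotic normality for finite dimensional quantum systems \emph{Commun. Math. Phys.} \textbf{289} 597

\bibitem{BGA1} Bowles P, Gu\c{t}\u{a} M and Adesso G 2011 Asymptotically optimal purification and dilution of mixed qubit and Gaussian states, arXiv:1102.2341

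\bibitem{KM} Kazi S and Marvian I 2026 Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests, arXiv:2609.17311

\bibitem{FW} Fei J and Wang J 2026 Asymptotically optimal mixed-state cloning, arXiv:2609.35986

\bibitem{YT} Yamaguchi K and Tajima H 2026 Quantifying symmetry breaking with metric adjusted quantum geometric tensors, arXiv:2609.11926

\bibitem{KO} Keane M S and O'Brien G L 1994 A Bernoulli factory \emph{ACM Trans. Model. Comput. Simul.} \textbf{4} 213

\bibitem{NP} Nacu \c{S} and Peres Y 2005 Fast simulation of new coins from old \emph{Ann. Appl. Probab.} \textbf{15} 93

\bibitem{DJR} Dale H, Jennings D and Rudolph T 2015 Provable quantum advantage in randomness processing \emph{Nat. Commun.} \textbf{6} 8203

\bibitem{JZS} Jiang J, Zhang J and Sun X 2017 Quantum-to-quantum Bernoulli factory, arXiv:1712.09817

\bibitem{DQSM} Dong Q, Quintino M T, Soeda A and Murao M 2018 Implementing positive maps with multiple copies of an input state, arXiv:1808.05788

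\bibitem{TWZ} Tang E, Wright J and Zhandry M 2025 Conjugate queries can help, arXiv:2510.07622

\bibitem{GML} Girardi F, Mele F A and Lami L 2025 Random purification channel made simple, arXiv:2511.23451

\bibitem{CD} Catlin D W and D'Angelo J P 1999 An isometric imbedding theorem for holomorphic bundles \emph{Math. Res. Lett.} \textbf{6} 43

\bibitem{BBS} Berman R, Berndtsson B and Sj\"ostrand J 2008 A direct approach to Bergman kernel asymptotics for positive line bundles \emph{Ark. Mat.} \textbf{46} 197

\bibitem{Wol} Wolfowitz J 1947 The efficiency of sequential estimates and Wald's equation for sequential processes \emph{Ann. Math. Statist.} \textbf{18} 215

\bibitem{Men} Mendo L 2016 An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series, arXiv:1612.08923

\bibitem{YL} Yuen H and Lax M 1973 Multiple-parameter quantum estimation and measurement of nonselfadjoint observables \emph{IEEE Trans. Inf. Theory} \textbf{19} 740

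\bibitem{AZ} Axler S and Zheng D 1998 Compact operators via the Berezin transform \emph{Indiana Univ. Math. J.} \textbf{47} 387

\bibitem{Hoe} Hoeffding W 1948 A class of statistics with asymptotically normal distribution \emph{Ann. Math. Statist.} \textbf{19} 293

\bibitem{Kad} Kadison R V 1965 Transformations of states in operator theory and dynamics \emph{Topology} \textbf{3} (Suppl.~2) 177

\end{thebibliography}

\end{document}
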